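\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\C}{\mathbb C}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\Prb}{\mathbb P}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\Id}{\mathrm I}
\newcommand{\ii}{\mathrm i}
\newcommand{\ee}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\F}{\mathrm F}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\title{Indefinite Causal Order Breaks the Square-Root Law\\
for Tomography of Two-Outcome Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

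\begin{document}
\maketitle

\begin{abstract}
In state tomography, measuring $t$ samples jointly saves at most a factor of
order $\sqrt t$. We show that for tomography of a measurement device, this
limit is a consequence of causal order. Suppose an unknown two-outcome
measurement on $\C^d$ is to be estimated to operator norm error $\eps$, below
a universal constant, by adaptively chosen experiments that make at most $t$
queries each and pass on only classical information. The optimal total number
of queries is
\[
 \Theta\Bigl(\frac{d^2}{\eps^2}\max\Bigl\{1,\frac d{\sqrt t}\Bigr\}\Bigr)
 \quad\text{for quantum circuits, and}\quad
 \Theta\Bigl(\frac{d^2}{\eps^2}\max\Bigl\{1,\frac dt\Bigr\}\Bigr)
\]
for general process matrices, which need not have a causal order.

For a related search problem, the advantage needs no restriction on $t$. Given
a measurement that accepts every state in some subspace of dimension $d/2$
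with probability at least $0.99$, the task is to describe a state that it
accepts with probability at least $0.9$. Process matrices need $\Theta(d)$
queries, whereas circuits need $\Omega(d^2/\log d)$.

Both speedups come from one explicit process, for which we do not know a
physical implementation. The tight tomography lower bound for circuits comes
from an operator inequality derived from the Yang--Baxter equation.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

The cost of quantum tomography depends on how many uses of the unknown object
can be processed coherently. For states, the dependence is now known. Nayak
and Zhou~\cite{NZ26} proved that a state of rank at most $r$ on $\C^d$ takes
$\Theta\bigl(dr\eps^{-2}\max\{1,r/\sqrt t\}\bigr)$ samples to learn in trace
norm when each measurement acts on at most $t$ samples. We call this saving of
$\sqrt t$ the \emph{square-root law}.

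Their proof traces the law to permutation symmetry. A joint measurement gains
by finding many samples in a common symmetric subspace. Among $t\le r^2$
samples of a state with flat spectrum, only about $\sqrt t$ can be found
there. The learner has no say in this, because it does not prepare the
samples.

A learner who studies a device does prepare the inputs, and may make all of
them symmetric. The simplest such device is a two-outcome measurement. It is
described by an \emph{effect} $0\preceq E\preceq\Id$ on $\C^d$. A query
consumes a state $\rho$ and returns $+$ (accept) with probability $\Tr(E\rho)$
and $-$ (reject) otherwise. Does the square-root law still hold, and if so,
what enforces it?

We show that it holds, and that it is enforced by the order of events: a
circuit must submit an input before it sees the answer. The process matrix
formalism~\cite{OCB12,CDPV13} drops this requirement. It allows any way of
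connecting the queries that gives valid probabilities for all devices that
might be plugged in. We call an experiment of this kind \emph{general}, and we
call it \emph{causal} if a quantum circuit implements it. A protocol has
\emph{block length} $t$ if it runs a sequence of adaptively chosen experiments
with at most $t$ queries each, keeping only classical information between
them. Section~\ref{sec:model} gives the definitions.

\begin{theorem}[Tomography with and without causal order]\label{thm:tom}
There is a universal constant $\eps_0>0$ such that the following holds for all
integers $d\ge2$ and $t\ge1$ and all $0<\eps\le\eps_0$. Consider protocols of
block length $t$ that, for every effect $E$ on $\C^d$, output $\widehat E$ with
$\norm{\widehat E-E}\le\eps$ in operator norm with probability at least $2/3$.
The least possible number of queries is
\begin{align*}
 &\Theta\Bigl(\frac{d^2}{\eps^2}\max\Bigl\{1,\frac d{\sqrt t}\Bigr\}\Bigr)
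 &&\text{with causal experiments,}\\
 &\Theta\Bigl(\frac{d^2}{\eps^2}\max\Bigl\{1,\frac dt\Bigr\}\Bigr)
 &&\text{with general experiments.}
\end{align*}
The implied constants are universal. Each upper bound is attained by repeating
one fixed experiment.
\end{theorem}

Without causal order, the saving is therefore linear in $t$. The unrestricted
rate $d^2/\eps^2$ is reached at block length of order $d$ instead of $d^2$. At
$t=d$, the two query complexities differ by a factor of order $\sqrt d$.

The two rates agree once $t\ge d^2$. Our second theorem gives a task for which
circuits lose however many queries they process coherently. In the
\emph{accepted state problem}, $d$ is even and $E$ is promised to have at
least $d/2$ eigenvalues in $[0.99,1]$. The goal is to output, with probability
at least $2/3$, a classical description of a unit vector $v$ with
$\ip v{Ev}\ge0.9$.

\begin{theorem}[A nearly quadratic separation]\label{thm:search}
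For all sufficiently large even $d$, the accepted state problem has query
complexity $\Theta(d)$ for general experiments. For causal experiments, with
no restriction on ancillas or coherence, its query complexity is
$\Omega(d^2/\log d)$ and $O(d^2)$.
\end{theorem}

These theorems compare two mathematical models. We do not claim that our
process can be built in a laboratory. We also leave open the intermediate
model of circuits with quantum control of the order of
queries~\cite{WDAB21}, and the logarithmic gap in Theorem~\ref{thm:search}.

\subsection*{Related work}

Table~\ref{tab:rates} places Theorem~\ref{thm:tom} next to the known tradeoff
for states.

\begin{table}[htb]
\centering
\caption{Optimal rates, multiplied by $\eps^2$, for sufficiently small $\eps$.
The error is in trace norm for states and in operator norm for effects.}
\label{tab:rates}
\medskip
\begin{tabular}{lccc}
\toprule
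 & $1\le t\le d$ & $d\le t\le d^2$ & $t\ge d^2$\\
\midrule
States of any rank \cite{PSW25,NZ26,KLMR26} & $d^3/\sqrt t$ & $d^3/\sqrt t$ & $d^2$\\
Effects, causal experiments & $d^3/\sqrt t$ & $d^3/\sqrt t$ & $d^2$\\
Effects, general experiments & $d^3/t$ & $d^2$ & $d^2$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Tomography with limited coherence.}
Chen, Li, and Liu~\cite{CLL24} found the square-root law for states in a
restricted range of parameters. It was completed
in~\cite{PSW25,KLMR26,NZ26}. For channels, the fully coherent case is treated
in~\cite{MB25,CGOYZ26,CO26b} and the case $t=1$
in~\cite{Ouf23,BGM26,CO26a}. For channels from $\C^d$ to $\C^2$, these works
give the endpoint rates $d^2/\eps^2$ and $d^3/\eps^2$. Chen and
Oufkir~\cite{CO26b} point out that parallel queries are already optimal when
coherence is unrestricted, and they ask what happens under memory constraints.

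\paragraph{Indefinite causal order.}
General experiments are known to outperform circuits in channel discrimination
and metrology with a small fixed number of queries~\cite{BMQ21,LHYY23}.
Unbounded advantages are known for estimating products of displacements under
energy constraints~\cite{ZYC20,HLCY26}. In the other direction,
\cite{KGAD23,WLP26,HW26} limit the advantage in estimating one parameter.
Huang and Wilde~\cite{HW26} note that an extension to many parameters must
account for whether the best measurements can be made simultaneously. Our
advantage arises at exactly this point. Wei and Pang~\cite{WP26} study
multiparameter strategies with quantum-controlled order. To our knowledge,
Theorem~\ref{thm:tom} is the first advantage in tomography that grows
polynomially with the dimension.

Query separations for other kinds of tasks are known. They include exact
simulation of the quantum switch~\cite{KOY24} and classical deterministic
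computation of Boolean functions~\cite{AMP25}. Lemma~\ref{lem:polar} below
also turns a partition of the Boolean cube into subcubes into a general
experiment, so further separations for specially built functions can be
extracted from~\cite{AKK16}. Theorem~\ref{thm:search} concerns a learning
problem with no preferred basis.

\paragraph{Methods.}
We take from Nayak and Zhou~\cite{NZ26} the passage from Fisher information to
a tomography lower bound, and the plan of dominating a family of raising
operators by a single operator. Their Gaussian measurement gives our causal
upper bound and suggested the form of our process. The cancellation between
bosonic and fermionic determinants is a standard device in
physics~\cite{PS79}. So is the exchange relation for products of Yang's
$R$-matrix~\cite{Yang67,Fad96}. Our operator norm bound uses the interpolation
method of Sutter, Berta, and Tomamichel~\cite{SBT17}.

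\subsection*{Organization}

Section~\ref{sec:overview} explains the ideas, and Section~\ref{sec:prelim}
fixes the model. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower
and upper bounds of both theorems. Section~\ref{sec:discussion} lists open
questions.

\section{Proof overview}\label{sec:overview}

\subsection{Lower bounds}

At $E=\Id/2$, the answers $s_1,\ldots,s_n$ to $n$ queries are fair coins.
Given the answers and the final outcome, the submitted systems are in some
state $\omega$ with one-body marginals $\omega_i$. The gradient of the
log-likelihood is proportional to
\[
 S=\sum_{i=1}^n s_i\omega_i .
\]
Tomography is governed by $\E\norm S_\F^2$, and the accepted state problem by
$\E\norm S$.

To make $S$ large, the learner would like the accepted inputs to share a pure
state that the rejected inputs avoid. Making all the inputs equal does not
help, since the signs then cancel. We prove that every state and every sign
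string satisfy
\begin{equation}\label{eq:pointwise}
 \Bigl\lVert\sum_i s_i\omega_i\Bigr\rVert_\F^2
 \le18n^{3/2}+\frac6{\sqrt n}\sum_{k=1}^n
 \Tr\Bigl[\omega\Bigl(\sum_{i>k}s_iF_{ki}\Bigr)^2\Bigr],
\end{equation}
where $F_{ki}$ swaps systems $k$ and $i$. The restriction to $i>k$ is what
makes this useful. In each cross term, the latest system involved carries its
own sign, and a circuit submits that system before the sign is drawn. The
cross terms thus have mean zero, which gives $\E\norm S_\F^2=O(n^{3/2})$. A
second argument, with an ordered product of exponentials of swaps, gives
$\E\norm S=O(\sqrt{n\log d})$.

\subsection{The protocol without causal order}

Our process does what a circuit cannot do. It places inputs that will be
accepted in the symmetric subspace. Summed over their number with weight $y$
per input, this gives the factor $1/\det(\Id-yE)$. On its own, such a rule is
not a valid process, because the total probability depends on $E$.

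To repair it, we place inputs that will be rejected in the antisymmetric
subspace, with weight $y/(1-y)$ each. They contribute
\[
 \det\Bigl(\Id+\frac y{1-y}(\Id-E)\Bigr)=\frac{\det(\Id-yE)}{(1-y)^d},
\]
and the dependence on $E$ cancels. Extracting a coefficient in $y$ gives a
valid experiment with a fixed number of queries.

Measuring the symmetric part yields a vector $g\in\C^d$. For a suitable random
number of queries, with mean $(d+1)y/(1-y)$, this vector is exactly Gaussian
with covariance $(\Id-yE)^{-1}$. Small $y$ corresponds to tomography by
covariance estimation. For $y$ close to $1$, one sample solves the accepted
state problem.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\norm\cdot$ for the operator norm of a matrix or the Euclidean norm
of a vector, and $\norm\cdot_\F$ for the Frobenius norm. The letters $c,C$
denote positive universal constants whose values may change. The operator
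$A^{[i]}$ acts as $A$ on tensor factor $i$. We fix a Frobenius orthonormal
basis $(A_a)$ of the Hermitian $d\times d$ matrices. It satisfies
$\sum_aA_aMA_a=\Tr(M)\Id$ for every matrix $M$.

Let $\Pi^-_\ell$ be the projector onto the antisymmetric subspace of
$(\C^d)^{\otimes\ell}$, and put $e_\ell(M)=\Tr(\Pi^-_\ell M^{\otimes\ell})$,
with $e_0=1$. Then $\sum_\ell x^\ell e_\ell(M)=\det(\Id+xM)$. The standard
complex Gaussian measure on $\C^d$ is $\gamma$.

The unit sphere of $\C^d$ has a subset $\mathcal N$ of size at most $9^{2d}$
such that $\norm M\le2\max_{u\in\mathcal N}|\ip u{Mu}|$ for all Hermitian $M$
\cite[Chapter~4]{Ver18}.

\subsection{Experiments and adaptive protocols}\label{sec:model}

Write $E_+=E$ and $E_-=\Id-E$. A \emph{general experiment} with $n$ queries
consists of a measure $\nu$ on outcomes $z$ and positive semidefinite
operators $T_{z,s}$ on $(\C^d)^{\otimes n}$, indexed also by
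$s\in\{+,-\}^n$. The operators $W_s=\int T_{z,s}\dd\nu(z)$ must satisfy
\begin{equation}\label{eq:valid}
 \sum_s\Tr\bigl[W_s\,(E^{(1)}_{s_1}\otimes\cdots\otimes E^{(n)}_{s_n})\bigr]=1
 \qquad\text{for all effects }E^{(1)},\ldots,E^{(n)}.
\end{equation}
The effects in \eqref{eq:valid} may differ from slot to slot. When every slot
holds $E$, the outcome has density
\[
 q_E(z)=\sum_s\Tr\bigl[T_{z,s}\,(E_{s_1}\otimes\cdots\otimes E_{s_n})\bigr].
\]
Condition \eqref{eq:valid} says that $\sum_sW_s\otimes\ket s\bra s$ is a
process matrix~\cite{OCB12}. Up to a transposition convention, these
experiments are the general testers of~\cite{BMQ21}, specialized to devices
with classical output.

A \emph{causal experiment} is a quantum circuit with $n$ queries, arbitrary
finite-dimensional ancillas, arbitrary operations between queries, and a final
measurement. To find its operators, imagine that the device stores the
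submitted systems and returns a prescribed string $s$. Then $W_s$ is the joint
state of the stored systems, and $T_{z,s}$ is their unnormalized state at
outcome $z$. System $i$ is submitted before $s_i$ is returned, so
\begin{equation}\label{eq:causal}
 \text{the marginal of $W_s$ on systems $1,\ldots,i$ depends only on
 $s_1,\ldots,s_{i-1}$.}
\end{equation}

A protocol of block length $t$ proceeds in rounds. Using private randomness
and the earlier outcomes, it selects a number $n\le t$ and an experiment with
$n$ queries. Its cost is the largest total number of queries over all
executions. We adopt the measurability conventions of
\cite[Section~3.5 and Appendix~A]{NZ26}.

\subsection{Statistical tools}

We use four facts from \cite[Lemmas~4.6, 4.8, 4.9, and~4.11]{NZ26}. As in that
paper, each conditional likelihood is the trace of a positive operator against
a smooth function of the parameter, so the same regularity conditions hold.

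\begin{enumerate}
\item[(S1)] The Fisher information matrix of an adaptive transcript is the
expected sum of the Fisher information matrices of its rounds.
\item[(S2)] The van Trees inequality~\cite{GL95}: let $X$ have a smooth,
compactly supported prior $\pi$ on a real Euclidean space of dimension $P$.
Let $I(\pi)$ be the Fisher information of the prior and $\mathcal I(X)$ that
of the observation. Every bounded estimator has mean squared error at least
$P^2/(\E\Tr\mathcal I(X)+I(\pi))$.
\item[(S3)] For $1\le r<d$ and $a>0$, there is such a prior on
$\C^{(d-r)\times r}$, supported in $\{\norm X<a\}$, with $I(\pi)\le CPd/a^2$.
Here $P=2r(d-r)$.
\item[(S4)] An estimator with error $\eps$ and success probability $2/3$
yields one with error $3\eps$ and success probability $1-\delta$, using
$O(1+\log(1/\delta))$ repetitions.
\end{enumerate}

\section{From score bounds to the lower bounds}\label{sec:lower}

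\subsection{The score matrix}

Write $E=(\Id+H)/2$ with $\norm H<1$. The \emph{score matrix} $S_H(z)$ is the
Hermitian matrix for which the derivative of $\log q_E(z)$ with respect to $H$
in a direction $X$ equals $\Tr(S_H(z)X)$. The trace of the Fisher information
matrix is $\E\norm{S_H}_\F^2$, where $z$ has density $q_E$.

\begin{proposition}[Score bounds]\label{prop:score}
Let $0<p<1$ and $\norm H\le1-p$, and consider an experiment with $n\ge1$
queries.
\begin{enumerate}
\item[(a)] Every general experiment has
$\E\norm{S_H}_\F^2\le p^{-2}\,n\min\{n,d\}$.
\item[(b)] Every causal experiment has
$\E\norm{S_H}_\F^2\le21p^{-2}\,n^{3/2}$.
\item[(c)] Every causal experiment has
$\E\norm{S_H}\le p^{-1}\sqrt{2n\log(2d)}$.
\end{enumerate}
\end{proposition}

\paragraph{Reduction to $H=0$.}
Fix $H$ and put $K_\pm=(\Id\pm H/(1-p))/2$. Given a device $E'$, replace each
query by the following procedure. With probability $p$, pass the input to
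$E'$. Otherwise, measure it with the known effects $K_\pm$, and spend the
query on $\Id/d$, ignoring the answer. This implements the effects
\[
 pE'_\pm+(1-p)\frac{\Tr(E'_++E'_-)}d\,K_\pm .
\]
This map is completely positive on $E'_+\oplus E'_-$ and sends measurements to
measurements. Its adjoint, applied in every slot, therefore sends general
experiments to general experiments. The procedure also sends circuits to
circuits.

For $E'=(\Id+X/p)/2$, the implemented effect is $(\Id+H+X)/2$. Hence the new
experiment at $0$ has the same outcome law as the old one at $H$, and its
score matrix is $pS_H$. It suffices to prove the three bounds at $H=0$ without
the factors involving $p$.

At $H=0$, draw $(z,s)$ with density $2^{-n}\Tr T_{z,s}$. Put
\[
 \omega=\frac{T_{z,s}}{\Tr T_{z,s}},\qquad S=\sum_{i=1}^ns_i\omega_i,
\]
where $\omega_i$ is the marginal of $\omega$ on system $i$. The product rule
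gives $S_0(z)=\E[S\mid z]$. By convexity, it is enough to prove the bounds for
$S$. For any operators $O_s$ that do not depend on $z$,
\begin{equation}\label{eq:average}
 \E\Tr(\omega O_s)=2^{-n}\sum_s\Tr(W_sO_s).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:score}(a)]
The triangle inequality gives $\norm S_\F\le n$. Also,
\[
 \norm S_\F^2=\sum_a\Bigl(\Tr\Bigl[\omega\sum_is_iA_a^{[i]}\Bigr]\Bigr)^2
 \le\sum_a\Tr\Bigl[\omega\Bigl(\sum_is_iA_a^{[i]}\Bigr)^2\Bigr].
\]
The diagonal terms sum to $nd$. For $i\ne j$, apply \eqref{eq:valid} with
$E^{(i)}=(\Id+xA_a)/2$, $E^{(j)}=(\Id+x'A_a)/2$, and $\Id/2$ in all other
slots. The coefficient of $xx'$ must vanish. By \eqref{eq:average}, this says
that the $(i,j)$ cross term has mean zero.
\end{proof}

\subsection{Fisher information trace for causal experiments}

Add a basis vector $\ket\bot$ to $\C^d$. Inside $(\C^{d+1})^{\otimes n}$, let
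$\cH_0=(\C^d)^{\otimes n}$, and let $\cH_1$ be the span of the basis tensors
with exactly one factor $\ket\bot$. For a unit vector $h\in\C^d$, define
\[
 R_h=\sum_i\bigl(\ket h\bra\bot\bigr)^{[i]}:\cH_1\to\cH_0,\qquad
 \Lambda=\sum_{k<i}F_{ki}\bigl(\ket\bot\bra\bot\bigr)^{[i]}:\cH_1\to\cH_1 .
\]
The operator $R_h$ fills the empty position with $h$. The operator $\Lambda$
moves the empty position to an earlier place, and it does not depend on $h$.

\begin{lemma}[Ordered bound on raising operators]\label{lem:yb}
For every unit vector $h\in\C^d$,
\[
 R_h^\dagger R_h\preceq18\sqrt n\,\Id+\frac6{\sqrt n}\,\Lambda^\dagger\Lambda .
\]
\end{lemma}

\begin{proof}
Since $\Lambda$ is nilpotent, $B(\theta)=R_h(\Id-\ii\theta\Lambda)^{-1}$ is a
polynomial in the real variable $\theta$. We will bound averages of
$B(\theta)$.

\emph{Step 1: a product formula.}
Introduce an auxiliary copy of $\C^{d+1}$, labelled $0$, and put
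\[
 M(\theta)=(\Id+\ii\theta F_{0n})\cdots(\Id+\ii\theta F_{01}).
\]
This is $(1+\theta^2)^{n/2}$ times a unitary. Expand the product, with $h$ in
the auxiliary factor. The term indexed by $k_1<\cdots<k_m$ places $h$ in
position $k_1$, moves the content of $k_j$ to $k_{j+1}$ for $j<m$, and moves
the content of $k_m$ to the auxiliary factor. That factor ends in $\ket\bot$
exactly when $k_m$ was the empty position. On $\cH_1$, such terms of length
$m$ sum to $(\ii\theta)^mR_h\Lambda^{m-1}$. Therefore
\begin{equation}\label{eq:product}
 \bra\bot_0M(\theta)\ket h_0=\ii\theta B(\theta)\quad\text{on }\cH_1 .
\end{equation}
The left side lowers the number of factors $\ket\bot$ by one. Hence it
vanishes on $\cH_0$, and its adjoint acts on $\cH_0$ as
$-\ii\theta B(\theta)^\dagger$.

\emph{Step 2: an exchange relation.}
Take two auxiliary factors $a,b$ and put
$K=(\phi-\theta)\Id+\ii\theta\phi F_{ab}$. The Yang--Baxter equation reads
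\[
 K(\Id+\ii\theta F_{ai})(\Id+\ii\phi F_{bi})
 =(\Id+\ii\phi F_{bi})(\Id+\ii\theta F_{ai})K .
\]
Indeed, the difference of the two sides is
$-\theta\phi(\phi-\theta)\bigl([F_{ai},F_{bi}]+(F_{ai}-F_{bi})F_{ab}\bigr)$.
It vanishes because $F_{ai}F_{ab}=F_{bi}F_{ai}$ and
$F_{bi}F_{ab}=F_{ai}F_{bi}$.

Let $M_a$ be $M(\theta)$ with auxiliary factor $a$, and let $M_b$ be $M(\phi)$
with auxiliary factor $b$. Applying the equation at each position gives
$KM_aM_b=M_bM_aK$. Multiply by $M_b^\dagger$ on both sides. Since $M_b$ is
proportional to a unitary, we obtain $M_b^\dagger KM_a=M_aKM_b^\dagger$, that
is,
\[
 (\phi-\theta)(M_aM_b^\dagger-M_b^\dagger M_a)
 =\ii\theta\phi\,(M_b^\dagger F_{ab}M_a-M_aF_{ab}M_b^\dagger).
\]
Take the matrix element between $\bra\bot_a\bra h_b$ and $\ket h_a\ket\bot_b$,
and restrict to $\cH_0$. By \eqref{eq:product}, $M_aM_b^\dagger$ gives
$\theta\phi B(\theta)B(\phi)^\dagger$, and $M_b^\dagger M_a$ gives zero. On
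the right, move $F_{ab}$ to the left end of the first term and to the right
end of the second. Dividing by $\theta\phi$ gives the following identity on
$\cH_0$:
\begin{equation}\label{eq:gram}
 (\phi-\theta)B(\theta)B(\phi)^\dagger
 =\ii\Bigl(\bra h_0M(\phi)^\dagger M(\theta)\ket h_0
 -\bra\bot_0M(\theta)M(\phi)^\dagger\ket\bot_0\Bigr).
\end{equation}

\emph{Step 3: averaging.}
Let $\chi$ be a bounded real function supported in $[-n^{-1/2},n^{-1/2}]$.
For a unit vector $\psi\in\cH_0$, put
\[
 u(\theta)=M(\theta)(\ket h\otimes\psi),\qquad
 w(\theta)=M(\theta)^\dagger(\ket\bot\otimes\psi).
\]
On the support of $\chi$, both vectors have squared norm at most $\ee$. By
\eqref{eq:gram},
\[
 \Bigl\lVert\int\chi(\theta)B(\theta)^\dagger\psi\dd\theta\Bigr\rVert^2
 =\ii\;\mathrm{p.v.}\!\iint\chi(\theta)\chi(\phi)
 \frac{\ip{u(\phi)}{u(\theta)}-\ip{w(\theta)}{w(\phi)}}{\phi-\theta}
 \dd\theta\dd\phi .
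\]
The principal value kernel $1/(\phi-\theta)$ is $\pi$ times the Hilbert
transform, so it has norm $\pi$ on vector-valued $L^2$. Applying this to
$\chi u$ and $\chi w$ yields
\[
 \Bigl\lVert\int\chi(\theta)B(\theta)\dd\theta\Bigr\rVert^2
 \le2\pi\ee\int\chi(\theta)^2\dd\theta .
\]
Now let $\chi$ be the uniform probability density on the interval. Then
$\int\chi^2=\sqrt n/2$ and $\int\theta^2\chi^2=1/(6\sqrt n)$. Since
$\pi\ee<9$, the operators $B_0=\int\chi B$ and $B_1=\int\theta\chi B$ satisfy
$\norm{B_0}^2\le9\sqrt n$ and $\norm{B_1}^2\le3/\sqrt n$.

Averaging $R_h=B(\theta)(\Id-\ii\theta\Lambda)$ gives
$R_h=B_0-\ii B_1\Lambda$. Thus
$\norm{R_h\Phi}^2\le2\norm{B_0}^2\norm\Phi^2+2\norm{B_1}^2\norm{\Lambda\Phi}^2$
for every $\Phi\in\cH_1$, which is the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:score}(b)]
For each standard basis vector $\ket x$ of $\C^d$, define
$D_x=\sum_is_i(\ket\bot\bra x)^{[i]}:\cH_0\to\cH_1$. Then
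$\bra xS\ket h=\Tr(\omega R_hD_x)$. By Cauchy--Schwarz,
\[
 \norm S_\F^2=\sum_x\max_{\norm h=1}|\bra xS\ket h|^2
 \le\sum_x\max_{\norm h=1}\Tr(\omega D_x^\dagger R_h^\dagger R_hD_x).
\]
We also have
$\Lambda D_x=\sum_k(\ket\bot\bra x)^{[k]}\sum_{i>k}s_iF_{ki}$. Tensors with
different empty positions are orthogonal, so
\[
 \sum_xD_x^\dagger D_x=n\Id,\qquad
 \sum_xD_x^\dagger\Lambda^\dagger\Lambda D_x
 =\sum_k\Bigl(\sum_{i>k}s_iF_{ki}\Bigr)^2 .
\]
Lemma~\ref{lem:yb} now gives \eqref{eq:pointwise}.

For $k<i<j$, the operator $F_{ki}F_{kj}+F_{kj}F_{ki}$ acts only on the first
$j$ systems. By \eqref{eq:causal}, its trace against $W_s$ does not depend on
$s_j$. The corresponding cross term carries the factor $s_is_j$, so it has
mean zero by \eqref{eq:average}. There are $\binom n2$ diagonal terms, each
equal to one. Hence
$\E\norm S_\F^2\le18n^{3/2}+6n^{-1/2}\binom n2\le21n^{3/2}$.
\end{proof}

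\subsection{Operator norm of the score for causal experiments}

We use the Stein--Hirschman interpolation inequality in the following form
\cite[Theorem~3.1]{SBT17}. Let $G$ be an entire matrix function that is
bounded on the strip $0\le\operatorname{Re}\zeta\le1$ and has
$\norm{G(\ii\tau)}_\F=1$ for real $\tau$. For $0<\theta<1$,
\begin{equation}\label{eq:hirschman}
 \frac1\theta\log\norm{G(\theta)}_\F
 \le\int\mu_\theta(\tau)\log\norm{G(1+\ii\tau)}_\F\dd\tau,
 \qquad
 \mu_\theta(\tau)=\frac{\sin\pi\theta}{2\theta(\cosh\pi\tau+\cos\pi\theta)} .
\end{equation}
Each $\mu_\theta$ is a probability density. As $\theta\to0$, these converge to
the probability density $\mu_0(\tau)=\frac\pi2(\cosh\pi\tau+1)^{-1}$.

\begin{proof}[Proof of Proposition~\ref{prop:score}(c)]
Add an auxiliary copy of $\C^d$, labelled $0$. For real $\beta$ and a unit
vector $h\in\C^d$, put
\[
 U_s(\zeta)=\ee^{\zeta\beta s_nF_{0n}}\cdots\ee^{\zeta\beta s_1F_{01}},
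 \qquad G(\zeta)=U_s(\zeta)\,(hh^\dagger\otimes\omega^{1/2}).
\]
On the imaginary axis, $U_s$ is unitary. On the strip,
$\bigl|\log\norm{G(\zeta)}_\F\bigr|\le|\beta|n$. As $\theta\to0$, the left
side of \eqref{eq:hirschman} tends to
\[
 \beta\sum_is_i\Tr\bigl[F_{0i}(hh^\dagger\otimes\omega)\bigr]=\beta\ip h{Sh}.
\]
Jensen's inequality and $hh^\dagger\preceq\Id$ give
\begin{equation}\label{eq:expbound}
 \ee^{2\beta\ip h{Sh}}\le\int\mu_0(\tau)
 \Tr\bigl[(\Id\otimes\omega)\,U_s(1+\ii\tau)^\dagger U_s(1+\ii\tau)\bigr]\dd\tau .
\end{equation}

The right side does not depend on $h$, and we compute its mean by
\eqref{eq:average}. Fix $\tau$, and let $U'$ be $U_s(1+\ii\tau)$ with the
factor for system $n$ removed. Then
\[
 U_s^\dagger U_s
 =U'^\dagger\bigl(\cosh(2\beta)\Id+s_n\sinh(2\beta)F_{0n}\bigr)U' .
\]
By \eqref{eq:causal}, averaging over $s_n$ removes the second term. The
remaining operator acts trivially on system $n$, which we trace out. Repeating
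this for systems $n-1,\ldots,1$ shows that the mean is
$d\cosh^n(2\beta)\le d\,\ee^{2\beta^2n}$.

Maximize over $h$ in \eqref{eq:expbound} and use both signs of $\beta$. For
$\beta>0$, this gives $\E\ee^{2\beta\norm S}\le2d\,\ee^{2\beta^2n}$. Hence
$\E\norm S\le\log(2d)/(2\beta)+\beta n$. Optimizing $\beta$ proves the claim.
\end{proof}

\subsection{Completion of the lower bounds}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:tom}]
Put $\kappa=\min\{\sqrt t,d\}$ in the causal case and $\kappa=\min\{t,d\}$ in
the general case. We must show that $\Omega(d^3/(\kappa\eps^2))$ queries are
needed.

Let $L\ge6$ and $\delta>0$ be universal constants, chosen below. Put $a=L\eps$
and $\eps_0=1/(2L)$. Amplify the protocol by (S4), and let $N$ be its
resulting cost. Take $r=\lfloor d/2\rfloor$, so that
$d^2/3\le P=2r(d-r)\le d^2/2$. Draw $X$ from the prior in (S3), and put
\[
 H=\begin{pmatrix}0&X^\dagger\\X&0\end{pmatrix},\qquad E=\frac{\Id+H}2 .
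\]
Then $\norm H\le1/2$, and the linear map $X\mapsto H$ multiplies Frobenius
norms by $\sqrt2$. By Proposition~\ref{prop:score}(a) and~(b), a round with
$n\le t$ queries has Fisher information trace at most $168\kappa n$ in the
parameter $X$. By (S1), the transcript has trace at most $168\kappa N$.

Suppose that $\kappa N\le Pd/a^2$. By (S2) and (S3), every bounded estimator
then satisfies
\[
 \E\norm{\widehat X-X}_\F^2\ge\frac{P^2}{CPd/a^2}\ge c_1a^2d,
\]
where $c_1>0$ does not depend on $L$ or $\delta$.

Let $\widehat X$ be twice the lower left block of the amplified estimate of
$E$, replaced by zero if its norm exceeds $2a$. With probability at least
$1-\delta$, we have $\norm{\widehat X-X}\le6\eps$. In all cases,
$\norm{\widehat X-X}\le3a$. Thus
\[
 \E\norm{\widehat X-X}_\F^2\le(36/L^2+9\delta)\,a^2d .
\]
Choosing $36/L^2+9\delta<c_1$ gives a contradiction. Hence
$N>Pd/(\kappa a^2)$. Amplification changed the cost only by a constant factor.
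\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:search}]
Let $Z$ be a Haar random conjugate of a diagonal matrix with $d/2$ entries $1$
and $d/2$ entries $-1$. Put $H=0.98Z$. The effect $(\Id+H)/2$ satisfies the
promise. A correct output has $\ip v{Zv}\ge0.8$, and every unit vector has
$\ip v{Zv}\ge-1$. A successful experiment therefore has
\[
 \E\ip v{Zv}\ge\tfrac23\cdot0.8-\tfrac13=\tfrac15 .
\]

Let $\partial_a$ denote differentiation along
$Z\mapsto\ee^{\ii xA_a}Z\ee^{-\ii xA_a}$ at $x=0$. These flows preserve the
law of $Z$, so we may integrate by parts. Since $\Tr Z=0$,
\[
 \sum_a\partial_a^2Z=-\sum_a[A_a,[A_a,Z]]=-2dZ .
\]
For a fixed outcome $z$, the output $v$ is fixed, and
\[
 \partial_a\ip v{Zv}=\Tr\bigl(A_a\,\ii[Z,vv^\dagger]\bigr),\qquad
 \partial_a\log q_E(z)=0.98\Tr\bigl(A_a\,\ii[Z,S_H]\bigr).
\]
Integrate by parts for each $z$, and then integrate over $z$. This gives
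\[
 2d\,\E\ip v{Zv}
 =\sum_a\E\bigl[\partial_a\log q_E\cdot\partial_a\ip v{Zv}\bigr]
 =0.98\,\E\Tr\bigl(\ii[Z,S_H]\;\ii[Z,vv^\dagger]\bigr)
 \le4\E\norm{S_H}.
\]
The last step uses that $[Z,S_H]$ has operator norm at most $2\norm{S_H}$ and
$[Z,vv^\dagger]$ has trace norm at most $2$. Hence $\E\norm{S_H}\ge d/10$.

Apply Proposition~\ref{prop:score} with $p=0.02$. For a general experiment,
part~(a) gives $50n\ge d/10$. For a causal experiment, part~(c) gives
$50\sqrt{2n\log(2d)}\ge d/10$.
\end{proof}

\section{Learning with a Gaussian experiment}\label{sec:upper}

For each $n\ge0$, we define an experiment $\mathsf G_n$ with $n$ queries. Its
outcome is a vector $g\in\C^d$, and its reference measure is $\gamma$. Put
\begin{equation}\label{eq:process}
 T_{g,s}=\frac{d!}{(d+n)!}
 \sum_{\substack{K\subseteq\{i:\,s_i=+\}\\ L\subseteq\{i:\,s_i=-\}}}
 (n-|K|)!\;(gg^\dagger)^{\otimes K}\otimes\Pi^-_L\otimes
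 (\Id/d)^{\otimes(K\cup L)^c}.
\end{equation}
Here $\Pi^-_L$ is the antisymmetric projector on the systems in $L$, and the
complement is taken in $\{1,\ldots,n\}$. The slots outside $K\cup L$ receive a
maximally mixed input, and their answers are ignored.

\begin{proposition}[Properties of the experiment]\label{prop:process}
The operators \eqref{eq:process} form a general experiment. Let $q_n$ be its
outcome density on an effect $E$, and let $\E_n$ denote the corresponding
expectation.
\begin{enumerate}
\item[(a)] Let $0\le y<1$. Draw $n$ with probability
$\binom{d+n}ny^n(1-y)^{d+1}$ and run $\mathsf G_n$. Then $g$ is a centered
complex Gaussian vector with covariance $(\Id-yE)^{-1}$.
\item[(b)] We have $\E_n[gg^\dagger]=\Id+f_n(E)$, where
\[
 f_n(x)=\sum_{j=1}^n\Bigl(\prod_{i=0}^{j-1}\frac{n-i}{d+n-i}\Bigr)x^j .
\]
\item[(c)] For every unit vector $u$ and integer $m\ge1$,
$\E_n|\ip ug|^{2m}\le m!\,(1+n/d)^m$.
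\end{enumerate}
\end{proposition}

\subsection{Properties of the experiment}

Condition \eqref{eq:valid} involves different effects in different slots. By
symmetry, it will suffice to check equal ones.

\begin{lemma}[Polarization]\label{lem:polar}
Let $\Phi(E^{(1)},\ldots,E^{(n)})$ be affine in each argument and invariant
under permutations of the arguments. If $\Phi(E,\ldots,E)=1$ for every effect
$E$, then $\Phi$ is identically $1$.
\end{lemma}

\begin{proof}
Write $E^{(i)}=\Id/2+X_i$ and expand
\[
 \Phi=\sum_{J\subseteq\{1,\ldots,n\}}\Phi_{|J|}\bigl((X_i)_{i\in J}\bigr),
\]
where each $\Phi_m$ is a symmetric multilinear form. For all small Hermitian
$X$, the hypothesis gives $\sum_m\binom nm\Phi_m(X,\ldots,X)=1$. Comparing
degrees shows that $\Phi_0=1$ and that $\Phi_m(X,\ldots,X)=0$ for $m\ge1$. A
symmetric multilinear form that vanishes on the diagonal is zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:process}]
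Every term of \eqref{eq:process} is positive semidefinite. There are
$\binom nk\binom{n-k}\ell$ disjoint pairs $(K,L)$ of sizes $k$ and $\ell$.
Each remaining slot contributes $\Tr(E_++E_-)/d=1$ when we sum over its
answer. Hence
\[
 \binom{d+n}nq_n(g)
 =\sum_{k+\ell\le n}\binom{n-k}\ell\frac{\ip g{Eg}^k}{k!}\,e_\ell(\Id-E).
\]
Multiply by $y^n$ and sum over $n$. All terms are nonnegative, and
$\sum_{n\ge k+\ell}\binom{n-k}\ell y^n=y^{k+\ell}(1-y)^{-\ell-1}$. Thus
\begin{align}
 \sum_{n\ge0}\binom{d+n}ny^nq_n(g)
 &=\frac{\ee^{y\ip g{Eg}}}{1-y}\det\Bigl(\Id+\frac y{1-y}(\Id-E)\Bigr)\notag\\
 &=\frac{\det(\Id-yE)\,\ee^{y\ip g{Eg}}}{(1-y)^{d+1}} .\label{eq:master}
\end{align}
The last numerator is the density, with respect to $\gamma$, of the centered
complex Gaussian with covariance $(\Id-yE)^{-1}$.

Integrate \eqref{eq:master} over $g$ and compare coefficients with
$(1-y)^{-d-1}=\sum_n\binom{d+n}ny^n$. We find that $\int q_n\dd\gamma=1$ for
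every $n$ and every effect $E$. The left side of \eqref{eq:valid} is affine in
each effect. It is symmetric because \eqref{eq:process} treats all slots
alike. Lemma~\ref{lem:polar} therefore proves \eqref{eq:valid}. Part~(a) is
\eqref{eq:master} multiplied by $(1-y)^{d+1}$.

Integrating \eqref{eq:master} against $gg^\dagger$ gives
$(1-y)^{-d-1}\sum_{j\ge0}y^jE^j$. The coefficient of $y^n$ is
$\sum_{j=0}^n\binom{d+n-j}{n-j}E^j$. Dividing by $\binom{d+n}n$ proves~(b).

Integrating against $|\ip ug|^{2m}$ gives
\[
 m!\,(1-y)^{-d-1}\Bigl(\sum_{j\ge0}y^j\ip u{E^ju}\Bigr)^m .
\]
Since $0\le\ip u{E^ju}\le1$, each coefficient is at most the corresponding
coefficient of $m!\,(1-y)^{-d-1-m}$. Therefore
\[
 \E_n|\ip ug|^{2m}\le m!\,\frac{\binom{d+m+n}n}{\binom{d+n}n}
 =m!\prod_{i=1}^m\frac{d+n+i}{d+i}\le m!\,(1+n/d)^m .\qedhere
\]
\end{proof}

\subsection{Tomography with general experiments}

\begin{proof}[Proof of the general upper bound in Theorem~\ref{thm:tom}]
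Put
\[
 n=\max\bigl\{1,\min\{t,\lfloor d/5\rfloor\}\bigr\},\qquad
 \alpha=\frac n{d+n},\qquad f=f_n .
\]
Then $\min\{t,d\}/10\le n\le\min\{t,d\}$ and $\alpha\ge n/(2d)$. We claim that
all effects $E,E'$ satisfy
\begin{equation}\label{eq:inverse}
 \norm{f(E)-f(E')}\ge\frac\alpha2\norm{E-E'} .
\end{equation}
For $n=1$, this is immediate, since $f(x)=\alpha x$. Otherwise
$\alpha\le1/6$. The linear coefficient of $f$ is $\alpha$, and the coefficient
of $x^j$ is at most $\alpha^j$. The claim follows from
$\norm{E^j-E'^j}\le j\norm{E-E'}$ and $\sum_{j\ge2}j\alpha^{j-1}\le11/25$.

Run $\mathsf G_n$ independently $B=\lceil C_0d/(\alpha\eps)^2\rceil$ times,
and form
\[
 \widehat M=\frac1B\sum_{b=1}^Bg_bg_b^\dagger-\Id .
\]
By Proposition~\ref{prop:process}(b), the mean of $\widehat M$ is $f(E)$. By
part~(c), $\E_n|\ip ug|^{2m}\le m!\,2^m$ for each unit vector $u$.
Bernstein's inequality \cite[Theorem~2.8.1]{Ver18} gives
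\[
 \Prb\bigl[|\ip u{(\widehat M-f(E))u}|>\alpha\eps/8\bigr]
 \le2\ee^{-cB\alpha^2\eps^2}.
\]
For large enough $C_0$, a union bound over $\mathcal N$ shows that
$\norm{\widehat M-f(E)}\le\alpha\eps/4$ with probability at least $2/3$.

The function $f$ increases on $[0,1]$. Define $\widehat E$ by moving each
eigenvalue of $\widehat M$ to the nearest point of $[0,f(1)]$ and then
applying $f^{-1}$. On the above event, each eigenvalue moves by at most
$\alpha\eps/4$. Thus $\norm{f(\widehat E)-f(E)}\le\alpha\eps/2$, and
\eqref{eq:inverse} gives $\norm{\widehat E-E}\le\eps$. The number of queries
is $Bn=O\bigl(d^3/(\eps^2\min\{t,d\})\bigr)$.
\end{proof}

\subsection{Tomography with causal experiments}

We use the Gaussian joint measurement of Nayak and Zhou on $m$ samples of a
state $\rho$. Its outcome is an integer $J$ and a matrix $G$ with $J$ columns.
We need the following properties
\cite[Lemmas~5.5 and~5.6, and the proof of Lemma~5.8]{NZ26}.

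On the event $J=\ell$, the matrix $G$ has density
$\Tr(\Theta_\ell(GG^\dagger)^{\otimes m})$ with respect to the standard
complex Gaussian measure, for an operator $\Theta_\ell$ that depends on
$\rho$. The Gaussian mean $\Gamma_\ell$ of $(GG^\dagger)^{\otimes m}$ commutes
with $A^{\otimes m}$ for every matrix $A$. Finally,
\[
 \sum_\ell\Gamma_\ell\Theta_\ell=\rho^{\otimes m},\qquad
 \Prb[J\ge j]\le4^{-j}\quad\text{for integers }j\ge2\ee\sqrt m .
\]
Their error guarantee is in trace norm, so we add a concentration argument for
the operator norm.

\begin{proof}[Proof of the causal upper bound in Theorem~\ref{thm:tom}]
Querying the device on half of a maximally entangled state prepares
$\rho=(E_+^{\mathsf T}\oplus E_-^{\mathsf T})/d$ on $\C^{2d}$. Apply the joint
measurement to $m=\min\{t,d^2\}$ such samples.

Fix a unit vector $u$, and put $p=\ip u{\rho u}\le1/d$. For $|\lambda|\le1/2$,
let $A=(\Id-\lambda uu^\dagger)^{-1/2}$. Multiplying the standard Gaussian
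measure on matrices with $\ell$ columns by
$(1-\lambda)^\ell\ee^{\lambda\norm{G^\dagger u}^2}$ gives the law of $AG$.
Hence
\[
 \E\bigl[(1-\lambda)^J\ee^{\lambda\norm{G^\dagger u}^2}\bigr]
 =\sum_\ell\Tr\bigl(\Theta_\ell A^{\otimes m}\Gamma_\ell A^{\otimes m}\bigr)
 =\bigl(\Tr(A^2\rho)\bigr)^m
 =\Bigl(1+\frac{p\lambda}{1-\lambda}\Bigr)^m .
\]
Put $\xi=\norm{G^\dagger u}^2-J-mp$. We have
$1-\lambda\ge\ee^{-\lambda-\lambda^2}$,
$\lambda/(1-\lambda)\le\lambda+2\lambda^2$, and $mp\le\sqrt m$. It follows
that $\E\ee^{\lambda\xi-\lambda^2J}\le\ee^{2\lambda^2\sqrt m}$.

The tail bound on $J$ gives $\E\ee^J\le\ee^{C\sqrt m}$. By Jensen's
inequality, $\E\ee^{\lambda^2J}\le\ee^{C\lambda^2\sqrt m}$. Cauchy--Schwarz
now yields
\[
 \E\ee^{\lambda\xi/2}\le\ee^{C\lambda^2\sqrt m}\qquad(|\lambda|\le1/2).
\]

Repeat the experiment $B$ times, and let $\overline Y$ be the average of the
matrices $(GG^\dagger-J\Id)/m$. Apply the exponential Markov inequality with
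$\lambda=\pm c\,\eps\sqrt m/d$, for a small enough constant $c$. This gives
\[
 \Prb\bigl[|\ip u{(\overline Y-\rho)u}|>\eps/(2d)\bigr]
 \le2\exp\bigl(-c'Bm^{3/2}\eps^2/d^2\bigr)
\]
with a universal constant $c'>0$. Take
$B=\lceil C_0d^3/(\eps^2m^{3/2})\rceil$, and let $\widehat E$ be $d$ times the
transpose of the upper left block of $\overline Y$. For large enough $C_0$, a
union bound over $\mathcal N$ gives $\norm{\widehat E-E}\le\eps$ with
probability at least $2/3$. The number of queries is
$Bm=O\bigl(d^3/(\eps^2\min\{\sqrt t,d\})\bigr)$.
\end{proof}

\subsection{Finding an accepted state}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:search}]
A circuit can estimate $E$ to error $\min\{\eps_0,0.04\}$ with $O(d^2)$
queries, by Theorem~\ref{thm:tom}. A top eigenvector of the estimate is then
accepted with probability at least $0.99-0.08>0.9$.

For a general experiment, apply Proposition~\ref{prop:process}(a) with
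$y=0.99$, and output $v=g/\norm g$. Let $\lambda_1\ge\cdots\ge\lambda_d$ be
the eigenvalues of $E$. In an eigenbasis, $|g_j|^2=\xi_j/(1-y\lambda_j)$,
where the $\xi_j$ are independent exponential variables of mean one. The
promise gives $1-y\lambda_j\le1/50$ for $j\le d/2$. Thus
\[
 \ip g{(\Id-E)g}\le\sum_{j\le d}\xi_j,\qquad
 \norm g^2\ge50\sum_{j\le d/2}\xi_j .
\]
By Chebyshev's inequality, with probability $1-O(1/d)$ the first sum is at
most $5d/4$ and the second is at least $d/4$. On this event,
$\ip v{(\Id-E)v}\le0.1$.

The number of queries is drawn in advance and has mean $99(d+1)$. If it
exceeds $990(d+1)$, output a fixed vector instead. This lowers the success
probability by at most $0.1$. Padding with ignored queries and taking a
mixture both preserve \eqref{eq:valid}. We thus obtain one general experiment
with $990(d+1)$ queries, which succeeds with probability at least $2/3$ for
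large $d$.
\end{proof}

\section{Discussion}\label{sec:discussion}

States and two-outcome measurements obey the same square-root law, for
different reasons. For states, the learner cannot choose the permutation
symmetry of its samples. For measurements, it can choose the symmetry of its
inputs, but it must do so before seeing the answers. When this requirement is
removed, the saving grows to $\min\{t,d\}$. By
Proposition~\ref{prop:score}(a), this is the most that positivity and
normalization allow.

The main open question is whether a physically realizable process has a
similar advantage. Circuits with quantum control of causal order~\cite{WDAB21}
lie between our two models. Our causal lower bounds use a fixed order of the
queries and do not cover them, and we have no such circuit for $\mathsf G_n$.

Two further questions remain. The factor $\log d$ in Theorem~\ref{thm:search}
comes from replacing $hh^\dagger$ by $\Id$ in \eqref{eq:expbound}, and we
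expect that it can be removed. It would also be useful to know how the
advantage changes for measurements with many outcomes and for channels with a
large quantum output.

\end{document}
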